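# When Sparse Coarse Noise Identifies Fine Latent Dynamics: An Exact Criterion and an Optimal Stability Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

COFE [Zhou *et al.*] separates a coarse latent process with sparse noise from a fine one, and states that three conditions on the fine transitions make both blocks identifiable. We determine how far this guarantee extends. We consider independent stationary Markov chains under smooth invertible mixing, where noise-free coarse steps have positive probability and reach a dense set of states. With $n$ fine variables, the guarantee holds for every fine chain meeting the three conditions if and only if no nonconstant smooth function of the coarse state evolves by a surjective affine map of a torus of dimension at most $n/2$. A deterministic season is such a function, so the guarantee as stated fails for $n\ge2$. We then quantify stability. For $n\ge2$ and smooth coarse dynamics that are reset to a stationary density with probability $p$, the infimal excess log-loss of a model with $\eta$ nats of entanglement, over all admissible fine chains, is exactly $p\eta$.

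## 1 Introduction

Time series in climate, energy and finance mix slow trends with fast fluctuations. Latent variable forecasters try to separate the two, and identifiability theory asks whether the data determine the separation. Zhou et al. [Zhou *et al.*] distinguish the blocks by their noise: the fine block receives noise at every step, whereas the coarse noise is often exactly zero. Their Theorem 1 asserts block-wise identifiability, and their method, COFE, pushes the coarse noise to be as sparse as it can.

One group of earlier results gives sufficient conditions for identification. For instance, Yao et al. [Yao *et al.*, 2022], Kong et al. [Kong *et al.*, 2022] and Cai et al. [Cai *et al.*, 2025] use variability of the latent density. However, they need a smooth positive density for all latent variables, which a transition with an atom does not have. Variables that stay unchanged between two views can also be identified [von Kügelgen *et al.*, 2021]. Our Lemma 1 adapts this idea, but it concerns only the coarse block.

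Another group studies the limits of identification. Rotating Gaussian variables by a state-dependent angle is a classical ambiguity [Hyvärinen and Pajunen, 1999], recently used for static blocks by Dadgostari and Nazemi [2026]. Closest to our first theorem, Ahuja et al. [Ahuja *et al.*, 2022] show that latent states are identified up to the equivariances and imitators of their mechanisms. This leaves open when such maps can mix two blocks. Closest to our second theorem, Nielsen et al. [Nielsen *et al.*, 2025] show that small KL divergence need not imply similar representations in softmax models, and Klindt et al. [Klindt *et al.*, 2026] bound the recovery error for Gaussian latent dynamics.

To illustrate the difficulty, let a seasonal angle advance by $\theta_t=\theta_{t-1}+\alpha$. Let $s_t=\rho s_{t-1}+\xi_t\in\mathbb C$ be a fast fluctuation with isotropic Gaussian noise. Then $\hat s_t=e^{i\theta_t}s_t$ satisfies

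$$\hat s_t=\rho e^{i\alpha}\hat s_{t-1}+\hat\xi_t ,$$

and it is again independent of the season. Both descriptions give the same forecasts and have equally sparse noise, although $\hat s_t$ is not a function of $s_t$.

Starting from this example, we prove two results. Theorem 1 lists all coarse dynamics with sparse noise for which identification can fail, in each fine dimension. Theorem 2 shows that, under mild regularity, a stable version of the guarantee must lose a factor $1/p$, where $p$ is the frequency of nonzero coarse noise. For reset dynamics this factor is exact.

## 2 Preliminaries

We write $s_t\in\mathbb R^n$ for the fine state and $c_t\in\mathcal C$ for the coarse state. Here $\mathcal C$ is a connected smooth manifold of positive dimension, such as $\mathbb R^{n_c}$, and smooth means $C^\infty$. The two processes are independent stationary Markov chains. The observations are

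$$x_t=g(s_t,c_t), \tag{1}$$

where $g$ is a diffeomorphism onto the observation manifold. The fine chain has transition density $K(u,z)$ and stationary law $\pi$, and $\mu$ is the law of $(s_0,s_1)$. The coarse chain has kernel $P$ and stationary law $\pi_c$.

The first three assumptions below are those of [Zhou *et al.*]. The fourth formalizes sparse noise, with $f$ the transition at noise zero.

- **A1 (Smooth, positive density).** $K$ is jointly smooth and positive.
- **A2 (Conditional independence).** The coordinates of $s_1$ are independent given $s_0$.
- **A3 (Linear independence).** For every $z$ there is a tuple $\mathbf u=(u_0,\dots,u_n)$ such that $\Phi_{\mathbf u}=\big(\log K(u_j,\cdot)-\log K(u_0,\cdot)\big)_{j=1}^n$ has invertible derivative at $z$.
- **S (Sparse coarse noise).** There is a measurable $f:\mathcal C\to\mathcal C$ such that $P(c,\{f(c)\})>0$ for $\pi_c$-a.e. $c$, and $f(c_0)$ has full support.

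A *learned model* consists of two independent Markov chains on $\mathbb R^n$ and on a manifold $\hat{\mathcal C}$, together with a diffeomorphism $\hat g$ onto the observation manifold. Its fine kernel $\hat K$ has a density, and its coarse kernel $\hat P$ is arbitrary. We put $(\hat s_t,\hat c_t)=\hat g^{-1}(x_t)$. The model is *exact* if it gives $(x_0,x_1)$ the true law. Its excess log-loss and its entanglement are

$$\mathcal L=\mathbb E\,\mathrm{KL}\big(p(\cdot\mid x_0)\,\|\,\hat p(\cdot\mid x_0)\big),\qquad \mathcal E=I(\hat s_1;c_1\mid s_0). \tag{2}$$

Thus $\mathcal E$ is the information about the coarse state in the learned fine state, given the previous true fine state. Under A1, A3 and S, a model with $\mathcal L<\infty$ has $\mathcal E=0$ exactly when it identifies the fine block (Appendix A).

## 3 Approach

This section constructs two entangled models. Both keep $\hat c=c$ and $\hat P=P$, and set $\hat s=T_c(s)$ for a smooth family of diffeomorphisms $T_c$. The decoder is $\hat g(\hat s,c)=g(T_c^{-1}\hat s,c)$, so the constructions work for every $g$. To reach a larger $n$, we append independent Gaussian AR(1) coordinates with coefficient $1/2$ and leave them unchanged.

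### 3.1 Phases of the Coarse Dynamics

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A *phase of rank $k\ge1$* is a nonconstant smooth map $\theta:\mathcal C\to\mathbb T^k$ such that

$$\theta(c_1)=A\,\theta(c_0)+\alpha\quad\text{almost surely}, \tag{3}$$

where $A$ is an integer matrix with $\det A\ne0$ and $\alpha\in\mathbb T^k$. A season has $k=1$ and $A=1$. Other choices of $A$ give chaotic phases.

### 3.2 Rotating-Frame Model

Given a phase, let the fine state lie in $\mathbb C^k=\mathbb R^{2k}$. Write $u^{[m]}=u^m$ for $m\ge0$ and $u^{[m]}=\bar u^{|m|}$ for $m<0$. With i.i.d. standard complex Gaussian vectors $\xi_t$, define

$$s_t=F(s_{t-1})+\xi_t,\qquad F_j(u)=e^{-\|u\|^2}\prod_{l=1}^k u_l^{[A_{jl}]}. \tag{4}$$

The learned model is

$$T_c(s)=e^{i\theta(c)}s,\qquad \hat s_t=e^{i\alpha}F(\hat s_{t-1})+\hat\xi_t, \tag{5}$$

where products are coordinatewise and $\hat\xi_t$ is again standard Gaussian. This is the familiar change to a rotating frame. The monomials in (4) make it work for every $A$.

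### 3.3 Shifted-Frame Model

The second model needs no phase. Suppose that $f$ is smooth and $\pi_c$ has a density. Fix a smooth $b:\mathcal C\to[-1,1]$ such that $b(c_0)$ has a density, for example the hyperbolic tangent of a Morse function. For $\lambda,\tau\in(0,1)$ and $\rho=\sqrt{1-\tau^2}$, let $s=(v,w)\in\mathbb R^2$ evolve by conditionally independent draws

$$v_1\sim\mathcal N(w_0/2,\,3/4),\qquad w_1\sim(1-\lambda)\mathcal N(0,1)+\lambda\,\mathcal N(\rho v_0,\tau^2). \tag{6}$$

The learned model keeps $\hat K=K$ and, for $\delta>0$, uses

$$T_c(v,w)=\big(v+\delta\,b(f(c)),\; w+\delta\,b(c)\big). \tag{7}$$

The shift of $v$ anticipates the next shift of $w$. It is correct whenever the coarse noise is zero.

## 4 Theoretical Analysis

**Definition 1 (Block-wise Identification).** *A learned model identifies both blocks if $s_t=h_s(\hat s_t)$ and $c_t=h_c(\hat c_t)$ almost surely, for some invertible maps $h_s$ and $h_c$.*

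**Theorem 1 (Exact Range of Block-wise Identification).** *Fix $n\ge1$, a mixing $g$, and a coarse chain satisfying S.*

- *(i) If there is no phase of rank at most $n/2$, then for every fine chain satisfying A1 and A3, every exact learned model identifies both blocks.*
- *(ii) If there is such a phase, then some fine chain satisfying A1–A3 admits an exact learned model that does not identify the fine block. This model satisfies A1–A3, keeps the coarse chain, and reproduces the law of the entire series.*

**Proof Sketch:** Appendix B gives the full proof. Part (ii) is the rotating-frame model. For (i), the noise-free steps identify the coarse block, so $\hat s=T_c(s)$. We show that A1 and A3 confine the maps $T_{c'}^{-1}T_c$ to a compact Lie group, with no moment or tail condition. A fixed-point theorem then shows that $T_{c_0}$ determines $T_{c_1}$ through a group endomorphism. If $T_c$ varies with $c$, this endomorphism yields a phase.

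**Theorem 2 (Optimal Stability Constant).** *Let $n\ge2$. Assume S with $f$ smooth, assume that $\pi_c$ has a density, and put $p=\Pr(c_1\neq f(c_0))$.*

- *(i) For all $\eta,\varepsilon>0$ there are a fine chain satisfying A1–A3 and a learned model with the true kernels $K,P$ such that $\mathcal E\ge\eta$ and $\mathcal L\le p\eta+\varepsilon$.*
- *(ii) If the law of $(c_0,c_1)$ dominates $q\,\pi_c\otimes\pi_c$ for some $q>0$, then $\mathcal E\le\mathcal L/q$ for every fine chain satisfying A1 and every learned model.*

*In particular, consider a reset chain: $f$ preserves $\pi_c$, and $c_1$ is redrawn from $\pi_c$ with probability $p<1$ and equals $f(c_0)$ otherwise. Then, over all fine chains satisfying A1–A3 and all learned models,*

$$\inf\{\mathcal L:\mathcal E\ge\eta\}=p\,\eta\qquad\text{for every }\eta>0. \tag{8}$$

**Proof Sketch:** Appendix C gives the full proof. In the shifted-frame model, the narrow component of (6) reveals about $\lambda\log(1/\tau)$ nats of the coarse state. The forecaster pays for them only at the steps with nonzero coarse noise. Conversely, at a reset the past says nothing about the new coarse state, so every model pays at least $\mathcal E$ there.

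**Implication of theoretical results:** The formulas in the three assumptions of [Zhou *et al.*] constrain only the fine chain. Theorem 1(ii) therefore refutes their identification theorem as stated in their main text (their appendix was not available to us). Theorem 1(i) supplies the weakest additional condition on a coarse chain satisfying S that repairs it.

The true and learned models of Section 3.2 have the same joint law of noise terms. Hence COFE's two sparsity losses cannot prefer one of them, and neither can any forecast score. By Theorem 2, the worst-case guarantee also weakens as the coarse noise becomes sparser. Both negative results are worst-case statements, and a particular fine chain may behave better.

## 5 Examples

### 5.1 Seasons and Level Shifts

Let $\mathcal C=\mathbb T\times\mathbb R$ carry a uniform angle that advances by $\alpha$, and a Gaussian amplitude that is redrawn with probability $p<1$ and held otherwise. Then S holds and the angle is a phase. Identification is therefore guaranteed for $n=1$ and can fail for every $n\ge2$.

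The same happens on $\mathcal C=\mathbb R$. Let $\vartheta_t\in[0,2\pi)$ be the angle above, for $t\in\mathbb Z$. With probability $p\in(0,1)$ set $c_t=\vartheta_t+2\pi m_t$, where the $m_t$ are i.i.d. with full support on $\mathbb Z$. Otherwise set $c_t=c_{t-1}+\alpha$. This chain is stationary and satisfies S, and $c\bmod2\pi$ is a phase.

In contrast, a reset chain with $p>0$ has no phase. Equation (3) would hold for independent $c_0,c_1$, which forces $\theta$ to be constant.

### 5.2 Every Even Threshold Occurs

Let $c_0$ be uniform on $\mathbb T^k$ and $c_t=Ac_{t-1}$, where $A$ is the companion matrix of $X^k-2$. Then *identification is guaranteed exactly when $n<2k$*.

The identity is a phase of rank $k$, so it suffices to exclude a phase $\theta\circ A=B\theta+\alpha$ of rank $j<k$. The integer matrix $W$ that $\theta$ induces on fundamental groups satisfies $WA=BW$. Its kernel in $\mathbb Q^k$ is nonzero and $A$-invariant. Since $X^k-2$ is irreducible, $W=0$.

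Hence $\theta$ lifts to a map $\tilde\theta$ into $\mathbb R^j$, and after centering, $\tilde\theta\circ A=B\tilde\theta$. Composition with $A$ maps the finite-dimensional span of the coordinates of $\tilde\theta$ isometrically in $L^2$ into itself, and so onto itself. As $A^k=2I$, each function in this span has its Fourier support in $2^m\mathbb Z^k$ for every $m$. Thus $\tilde\theta=0$, a contradiction.

### 5.3 Noisy Seasons

The shift in (7) is small, but large distortions are also cheap. Let $\theta:\mathcal C\to\mathbb T$ be smooth with $\theta(c_0)$ uniform, and put $\omega=\theta(c_1)-\theta(c_0)-\alpha$. Take $s_t=\rho s_{t-1}+\sqrt{1-\rho^2}\,\xi_t\in\mathbb C$ with $0<\rho<1$ and $\mathbb E|\xi_t|^2=1$. Let the learned model use $\hat s_t=e^{i\theta(c_t)}s_t$ and the coefficient $\rho e^{i\alpha}$.

Since $\hat s_t$ is independent of $c_t$, we have $\mathbb E[s_t\mid\hat s_t]=0$. The true conditional mean of $\hat s_1$ is $\rho e^{i(\alpha+\omega)}\hat s_0$, so

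$$\mathcal L=\frac{\rho^2}{1-\rho^2}\,\mathbb E|e^{i\omega}-1|^2\le\frac{4\rho^2}{1-\rho^2}\Pr(\omega\ne0).$$

The initial laws agree, so $N$ transitions have KL divergence $N\mathcal L$. By Pinsker's inequality, the two error probabilities of any test between the models sum to at least $1-\sqrt{N\mathcal L/2}$.

## 6 Summary

For independent stationary chains with smooth invertible mixing, the zeros of the coarse noise identify the coarse block under S. The fine block is then identified for all fine chains satisfying A1–A3 exactly when the coarse dynamics has no phase of rank at most $n/2$. For reset dynamics with rate $p>0$ and $n\ge2$, the entanglement is at most $1/p$ times the excess log-loss, and this constant cannot be improved.

## References

[Ahuja *et al.*, 2022] K. Ahuja, J. Hartford, and Y. Bengio. Properties from mechanisms: An equivariance perspective on identifiable representation learning. *ICLR*, 2022.

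[Bredon, 1972] G. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.

[Cai *et al.*, 2025] R. Cai et al. Disentangling long-short term state under unknown interventions for online time series forecasting. *AAAI*, 2025.

[Dadgostari and Nazemi, 2026] F. Dadgostari and N. Nazemi. Equilibrium causal games: Separation, identification, and the identifiability of cyclic latent states. arXiv:2607.19531, 2026.

[Hyvärinen and Pajunen, 1999] A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12(3), 1999.

[Klindt *et al.*, 2026] D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

[Knapp, 2002] A. Knapp. *Lie Groups Beyond an Introduction*. Birkhäuser, 2002.

[Kobayashi and Nomizu, 1963] S. Kobayashi and K. Nomizu. *Foundations of Differential Geometry*, vol. I. Interscience, 1963.

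[Kong *et al.*, 2022] L. Kong et al. Partial disentanglement for domain adaptation. *ICML*, 2022.

[Nielsen *et al.*, 2025] B. Nielsen, E. Marconato, A. Dittadi, and L. Gresele. When does closeness in distribution imply representational similarity? An identifiability perspective. *NeurIPS*, 2025.

[von Kügelgen *et al.*, 2021] J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.

[Yao *et al.*, 2022] W. Yao, G. Chen, and K. Zhang. Temporally disentangled representation learning. arXiv:2210.13647, 2022.

[Zhou *et al.*] C. Zhou, R. Cai, S. Nie, J. Fang, J. Qiao, and Z. Li. Disentangling coarse and fine latent dynamics for probabilistic time series forecasting.

## Appendix A: Auxiliary Results

We use four classical facts.

- **F1** (van Dantzig–van der Waerden; [Kobayashi and Nomizu, 1963, Ch. I]). If $B$ is a compact subset of a connected, locally compact metric space, the bijective isometries $\gamma$ with $\gamma B\cap B\ne\emptyset$ form a compact set for locally uniform convergence.
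- **F2** (Myers–Steenrod; [Kobayashi and Nomizu, 1963, Ch. VI]). The isometries of a connected Riemannian manifold form a Lie group that acts smoothly. An isometry is determined by its value and derivative at one point.
- **F3** (Smith; [Bredon, 1972, Ch. III]). A finite group of prime-power order acting smoothly on $\mathbb R^n$ has a fixed point.
- **F4** ([Knapp, 2002, Ch. IV]). For a compact connected Lie group $H$, the quotient $H/[H,H]$ is a torus with the dimension of the centre of $H$. If this quotient is trivial, the centre is finite and the Killing form is negative definite.

Note that $\pi$ has full support by A1, and $\pi_c$ has full support by S.

**Lemma 1 (Coarse Block).** *Assume A1 and S. If $\mathcal L<\infty$, then $\hat g^{-1}\circ g(s,c)=(T_c(s),\psi(c))$, where $\psi$ and all $T_c$ are diffeomorphisms.*

*Proof.* Write $\hat g^{-1}\circ g=(\hat s(s,c),\hat c(s,c))$. Call $c_0$ good if $P(c_0,\{f(c_0)\})>0$ and, for some $s_0$, the true transition from $g(s_0,c_0)$ is absolutely continuous with respect to the learned one. Almost every $c_0$ is good, so by S the points $c^*=f(c_0)$ with $c_0$ good are dense.

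Suppose that $\partial_s\hat c(\cdot,c^*)\ne0$ throughout a ball $O$. The true transition gives $O\times\{c^*\}$ positive mass. For each $y$, the set $\{s\in O:\hat c(s,c^*)=y\}$ is Lebesgue null, and so is its image under the smooth map $\hat s(\cdot,c^*)$. These images are the sections of $O\times\{c^*\}$ in learned coordinates. Since $\hat K$ has a density, Fubini's theorem gives this set learned mass zero, a contradiction.

By continuity, $\partial_s\hat c=0$ everywhere, so $\hat c=\psi(c)$. The Jacobian is block triangular, so $\psi$ and each $T_c=\hat s(\cdot,c)$ are local diffeomorphisms. The preimage of $\mathbb R^n\times\{y\}$ is $\mathbb R^n\times\psi^{-1}(y)$. It is nonempty and connected, and $\psi^{-1}(y)$ is discrete. Hence $\psi^{-1}(y)$ is a single point, and $\psi$ and $T_c$ are bijective. ∎

Both blocks are thus identified exactly when $T_c$ does not depend on $c$.

Let $\Gamma$ be the group of pairs $(\beta,\gamma)$ of diffeomorphisms of $\mathbb R^n$ such that $\beta\times\gamma$ preserves $\mu$. Let $G_0$ be its second projection, and let $G$ be the closure of $G_0$ among diffeomorphisms, for locally uniform convergence of all derivatives.

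**Lemma 2 (Symmetries of the Fine Chain).** *Assume A1 and A3.*

1. *$G$ is a compact Lie group of isometries of a smooth Riemannian metric on $\mathbb R^n$.*
2. *Every torus in $G$ has dimension at most $n/2$.*
3. *If $(\mathrm{id},\gamma)\in\Gamma$, then $\gamma=\mathrm{id}$.*

*Proof.* If $(\beta,\gamma)\in\Gamma$, both maps preserve $\pi$, and $K(\beta u,\gamma z)\,|\det D\gamma(z)|=K(u,z)$. This holds almost everywhere, and so everywhere by continuity. For $\phi_{u,u'}=\log K(u,\cdot)-\log K(u',\cdot)$ it gives

$$\phi_{\beta u,\beta u'}\circ\gamma=\phi_{u,u'}. \tag{9}$$

*Part 1.* We first build an invariant distance. With $u,u'$ independent of law $\pi$, put

$$d(z,z')=\mathbb E\min\{1,|\phi_{u,u'}(z)-\phi_{u,u'}(z')|\}.$$

This is a continuous pseudometric, and it is $G_0$-invariant by (9). If $d(z,z')=0$, then $\Phi_{\mathbf u}(z)=\Phi_{\mathbf u}(z')$ for every $\mathbf u$. By A3 and the inverse function theorem, $d(z,\cdot)$ therefore has a positive minimum on every small Euclidean sphere around $z$.

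Let $d^*(z,z')$ be the infimum of the $d$-diameters of paths from $z$ to $z'$. It is invariant and satisfies the triangle inequality. It tends to zero as $z'\to z$. Outside any ball around $z$ it is bounded away from zero, because a path must cross a small sphere. So $d^*$ is a metric that induces the usual topology.

Choose a compact $B$ with $\pi(B)>1/2$. Then $\gamma B\cap B\neq\emptyset$ for all $\gamma\in G_0$. By F1, any sequence $(\beta_m,\gamma_m)\in\Gamma$ has a subsequence along which $\gamma_m\to\gamma$ and $\gamma_m^{-1}\to\gamma^{-1}$ locally uniformly, for some homeomorphism $\gamma$.

Next we bound derivatives. Fix $z$. By A3 there are compact neighbourhoods $V$ of some tuple and $Y$ of $\gamma z$ such that $D\Phi_{\mathbf u}(y)$ is invertible on $V\times Y$. Put $\Pi=\pi^{\otimes(n+1)}$, so that $\Pi(V)>0$, and choose a compact $W$ with $\Pi(W)>1-\Pi(V)$. Since $\beta_m$ preserves $\pi$, there is $\mathbf u_m\in W$ with $\beta_m\mathbf u_m\in V$. For $z'$ near $z$ and large $m$ we have $\gamma_mz'\in Y$, and (9) gives

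$$D\gamma_m(z')=D\Phi_{\beta_m\mathbf u_m}(\gamma_mz')^{-1}\,D\Phi_{\mathbf u_m}(z').$$

Differentiating this identity repeatedly bounds every derivative of $\gamma_m$ near $z$, uniformly in $m$. The same argument applies to $\gamma_m^{-1}$. By Arzelà–Ascoli, $\gamma$ is a diffeomorphism and all derivatives converge locally uniformly.

Hence $G$ is a compact group. Averaging the Euclidean metric over its Haar measure gives a smooth invariant Riemannian metric. By F2, $G$ is a closed subgroup of a Lie group, and so a Lie group.

*Part 2.* A $k$-torus contains $(\mathbb Z/3)^k$, which has a fixed point by F3. By F2, the derivatives at this point form a faithful real representation of dimension $n$. Its nontrivial complex characters come in conjugate pairs, and each pair has a common kernel of index 3. Faithfulness needs at least $k$ pairs, so $n\ge2k$.

*Part 3.* These maps $\gamma$ form a closed subgroup of $G$. If it is nontrivial, it contains an element $\gamma$ of prime order, which fixes a point $z$ by F3. By (9), $\Phi_{\mathbf u}\circ\gamma=\Phi_{\mathbf u}$ for all $\mathbf u$. Then A3 gives $D\gamma(z)=I$, and F2 gives $\gamma=\mathrm{id}$, a contradiction. ∎

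This also justifies the measure $\mathcal E$. Since $s_0$ and $c_1$ are independent, $\mathcal E=I(s_0,\hat s_1;c_1)$. When $\mathcal L<\infty$, this vanishes exactly when $(\mathrm{id}\times T_c)_\#\mu$ does not depend on $c$. By Part 3, that means $T_c$ does not depend on $c$.

## Appendix B: Proof of Theorem 1

### B.1 Failure of Identification Produces a Phase

An exact model has $\mathcal L=0$, so Lemma 1 applies. Suppose that $T_c$ depends on $c$. We construct a phase of rank at most $n/2$.

By exactness, $(\hat s_0,\hat s_1)$ is independent of $(c_0,c_1)$. So $(T_{c_0}\times T_{c_1})_\#\mu$ is almost surely constant. By continuity it is constant on the support $R$ of $(c_0,c_1)$. Both projections of $R$ are dense in $\mathcal C$.

Fix $(a_0,a_1)\in R$ and put $\gamma(c)=T_{a_1}^{-1}T_c$. For any two pairs $(c_0,c_1),(c_0',c_1')\in R$,

$$\big(\gamma(c_0')^{-1}\gamma(c_0),\ \gamma(c_1')^{-1}\gamma(c_1)\big)\in\Gamma. \tag{10}$$

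Taking $(c_0',c_1')=(a_0,a_1)$ shows that $\gamma(c)\in G$ on a dense set, and hence for all $c$. By F2, the map $\gamma\mapsto(\gamma(0),D\gamma(0))$ is an injective orbit map of the compact Lie group $G$, and so an embedding. Therefore $c\mapsto\gamma(c)$ is smooth as a map into $G$.

Let $H$ be the closed subgroup generated by $\gamma(\mathcal C)$. It is nontrivial. It is connected, because $\gamma(\mathcal C)$ is connected and contains $\gamma(a_1)=\mathrm{id}$.

By Lemma 2(3), the compact group $\Gamma\cap(G\times G)$ is the graph of a continuous homomorphism $\varphi$ defined on a closed subgroup of $G$. The first entries in (10) generate a dense subgroup of $H$, and so do the second entries. Hence $\varphi$ is defined on $H$ and $\varphi(H)=H$. With $h_*=\varphi(\gamma(a_0))^{-1}$, (10) gives

$$\gamma(c_1)=h_*\,\varphi(\gamma(c_0))\qquad\text{on }R. \tag{11}$$

*Case 1: $H/[H,H]\cong\mathbb T^k$ with $k\ge1$.* By F4 and Lemma 2(2), $k\le n/2$. Let $\theta(c)$ be the image of $\gamma(c)$ in this torus. It is nonconstant, since $\theta(a_1)=0$ and its values generate a dense subgroup. The map $\varphi$ induces a surjective endomorphism of $\mathbb T^k$, which is an integer matrix $A$ with $\det A\neq0$. Then (11) gives (3).

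*Case 2: $H=[H,H]$.* The group $H$ contains a circle, so $n\ge2$ by Lemma 2(2). It suffices to find a phase of rank one.

By F4 the adjoint representation has finite kernel. Since $\mathcal C$ is connected, $M(c)=\mathrm{Ad}\,\gamma(c)$ is nonconstant. The derivative $d\varphi$ is surjective, so it is an automorphism of the Lie algebra. Both $d\varphi$ and $\mathrm{Ad}\,h_*$ are therefore orthogonal for minus the Killing form. By (11),

$$M(c_1)=U\big(M(c_0)\big),\qquad U(M)=(\mathrm{Ad}\,h_*)\,d\varphi\;M\;d\varphi^{-1}.$$

The linear map $U$ is orthogonal for the associated Frobenius norm, so it is diagonalizable over $\mathbb C$ with unimodular eigenvalues. Some coordinate $\chi(c)$ of $M(c)$ in an eigenbasis is nonconstant, and it satisfies $\chi(c_1)=e^{i\alpha}\chi(c_0)$.

If $|\chi|$ is constant, it is nonzero and $\arg\chi$ is a phase. Otherwise $|\chi|^2\bmod2\pi$ is nonconstant and conserved, so it is a phase. This proves (i). ∎

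### B.2 A Phase Produces Failure of Identification

Use the model of Section 3.2. Since $F$ is bounded, the chain (4) satisfies Doeblin's condition and has a unique stationary law $\pi$. Conditions A1 and A2 are immediate.

The gradient of $\phi_{u,u'}$ is a fixed positive multiple of $F(u)-F(u')$. So A3 holds if the range of $F$ affinely spans $\mathbb R^{2k}$. Let $A_j$ be the rows of $A$. For $u=e^{i\vartheta}$ we have $F_j(u)=e^{-k}e^{i\langle A_j,\vartheta\rangle}$. The vectors $0,\pm A_1,\dots,\pm A_k$ are distinct because $\det A\ne0$. Hence the functions $1,\operatorname{Re}F_j,\operatorname{Im}F_j$ are linearly independent, which proves A3. The same holds for $e^{i\alpha}F$.

For every $\vartheta\in\mathbb T^k$ we have $F(e^{i\vartheta}u)=e^{iA\vartheta}F(u)$. One step of the chain therefore maps $\pi$ rotated by $\vartheta$ to $\pi$ rotated by $A\vartheta$. Since $A$ preserves Haar measure, the average of all rotations of $\pi$ is stationary. By uniqueness, $\pi$ is rotation invariant. So $\hat s_0$ has law $\pi$ and is independent of the whole coarse path.

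By (3),

$$\hat s_t=e^{i\alpha}e^{iA\theta(c_{t-1})}F(s_{t-1})+e^{i\theta(c_t)}\xi_t=e^{i\alpha}F(\hat s_{t-1})+\hat\xi_t .$$

Given $\hat s_0$ and the coarse process, the vectors $\hat\xi_t=e^{i\theta(c_t)}\xi_t$, $t\ge1$, are i.i.d. standard Gaussian. So the learned model (5) reproduces the law of the series.

Finally, $s_t=e^{-i\theta(c_t)}\hat s_t$. Here $\theta(c_t)$ is nondegenerate and independent of $\hat s_t$, whose coordinates are almost surely nonzero. Thus $s_t$ is not a function of $\hat s_t$. This proves (ii). ∎

## Appendix C: Proof of Theorem 2

### C.1 Entanglement at Cost $p\eta$

Use the model of Section 3.3. The law $\mathcal N(0,I_2)$ is stationary for (6), and A1 and A2 hold. The score $\partial_v\log K$ is a nonconstant affine function of $w_0$. The other score is

$$\partial_w\log K=-w+\kappa\,\big(w-(w-\rho v_0)/\tau^2\big),$$

where $\kappa=\kappa(v_0,w)>0$ is the posterior weight of the narrow component. The bracket changes sign as $v_0$ varies, so this score is nonconstant in $v_0$. Varying $w_0$ and $v_0$ separately proves A3.

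Put $\eta'=\eta+\varepsilon/3$, $\delta^2=\varepsilon/6$ and $\tau=e^{-\eta'/\lambda}$. We will let $\lambda\to0$. Write $b_t=b(c_t)$ and $a_t=b(f(c_t))$.

*Excess loss.* Since $\hat P=P$, the loss $\mathcal L$ is the expected sum of the divergences for $\hat v_1$ and $\hat w_1$, given $(s_0,c_0,c_1)$. The first is

$$\tfrac23\,\delta^2(a_1-b_0/2)^2\le\tfrac32\delta^2 .$$

The second compares the true law $Q$ with the learned law $\hat Q$, where

$$Q=(1-\lambda)\mathcal N(\delta b_1,1)+\lambda\mathcal N(\rho v_0+\delta b_1,\tau^2),$$

$$\hat Q=(1-\lambda)\mathcal N(0,1)+\lambda\mathcal N(\rho v_0+\rho\delta a_0,\tau^2).$$

If $c_1=f(c_0)$, then $a_0=b_1$. Joint convexity of KL and $1-\rho\le\tau^2$ give

$$\mathrm{KL}(Q\|\hat Q)\le(1-\lambda)\frac{\delta^2}2+\lambda\frac{(1-\rho)^2\delta^2}{2\tau^2}\le\frac{\delta^2}2 .$$

Otherwise we use $\hat Q\ge(1-\lambda)\mathcal N(0,1)$ and convexity:

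$$\mathrm{KL}(Q\|\hat Q)\le-\log(1-\lambda)+(1-\lambda)\frac{\delta^2}2+\lambda\Big[\log\frac1\tau+\frac{\tau^2-1+(\rho v_0+\delta b_1)^2}2\Big].$$

The variable $v_0$ is standard Gaussian and independent of $(c_0,c_1)$, and $\rho^2+\tau^2=1$. So the average over $v_0$ is at most $-\log(1-\lambda)+\delta^2/2+\eta'$. Altogether,

$$\mathcal L\le p\eta'+2\delta^2-\log(1-\lambda),$$

which is at most $p\eta+\varepsilon$ for small $\lambda$.

*Entanglement.* Let $J$ indicate the narrow component in the draw of $w_1$, and let $h_2(\lambda)$ be its entropy. Put $Y=\delta b_1+\tau\zeta$, with $\zeta$ an independent standard Gaussian. Then

$$\mathcal E\ge I(\hat w_1;c_1\mid s_0,J)-h_2(\lambda)\ge\lambda\,I(Y;c_1)-h_2(\lambda).$$

Let $r$ be the density of $\delta b_1$. For large $M$, the event $O=\{r(\delta b_1)\le M\}$ has positive probability, and it is determined by $c_1$. Given $O$, the density of $Y$ is at most $M/\Pr(O)$. Hence

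$$I(Y;c_1)\ge\Pr(O)\Big[\log\frac{\Pr(O)}M-\frac12\log(2\pi e)+\log\frac1\tau\Big].$$

It follows that $\liminf_{\lambda\to0}\mathcal E\ge\Pr(O)\,\eta'$. Letting $M\to\infty$ gives $\liminf_{\lambda\to0}\mathcal E\ge\eta'>\eta$. This proves (i). ∎

### C.2 The Matching Bound

We may assume $\mathcal L<\infty$, so Lemma 1 applies. Let $\nu_{s,c}=(T_c)_\#K(s,\cdot)$ be the law of $\hat s_1$ given $s_0=s$ and $c_1=c$. Apply the chain rule for KL and drop the nonnegative coarse term:

$$\mathcal L\ge\mathbb E\,\mathrm{KL}\big(\nu_{s_0,c_1}\,\|\,\hat K(T_{c_0}s_0,\cdot)\big).$$

The integrand is nonnegative, and $s_0$ is independent of $(c_0,c_1)$. The domination hypothesis therefore gives

$$\mathcal L\ge q\iiint\mathrm{KL}\big(\nu_{s,c}\,\|\,\hat K(T_{c'}s,\cdot)\big)\,\pi_c(dc)\,\pi_c(dc')\,\pi(ds).$$

For fixed $(s,c')$, the second argument does not depend on $c$. Among all such laws, the integral over $c$ is minimized by the mixture $\int\nu_{s,c}\,\pi_c(dc)$, and the minimum is $I(\hat s_1;c_1\mid s_0=s)$. Thus $\mathcal L\ge q\,\mathcal E$, which proves (ii).

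For a reset chain, $\pi_c$ has no atoms, so $\Pr(c_1\ne f(c_0))$ equals the reset probability $p$. If $p>0$, part (ii) applies with $q=p$, and together with (i) it gives (8). If $p=0$, part (i) alone gives (8). ∎
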